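# The Premium of Bounded Invariant Reweighting in Large-Dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—When dimension and sample size are proportional, regularized linear discriminant analysis (LDA) is known to lose nothing on clean Gaussian data if its sample covariance matrix is replaced by a Maronna M-estimator. We determine how far this result can be improved by reweighting. For two balanced Gaussian classes, we consider all regularized covariance estimators that give the re-centered samples bounded weights, computed from those samples by an arbitrary rotation-invariant rule. A regularized minimum covariance determinant estimator is one example. Provided that no sample eigenvector is aligned with the difference of the class means, we obtain the exact asymptotic error of every such classifier. It depends on the weights only through their empirical distribution. Under this condition, no rule beats optimally regularized LDA, and, for a non-vanishing mean difference, only asymptotically constant weights can match it. Rejecting a fraction of the samples costs at least as much as discarding them blindly, and we find the worst-case cost exactly. The alignment condition cannot be dropped. For the covariance $\mathbf I+\theta\mathbf v\mathbf v^{\mathrm T}$, the lower bound holds for all bounded mean differences if and only if $\theta^2$ is at most the limiting ratio of dimension to sample size.**

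Index Terms: *Robust estimation, linear discriminant analysis, random matrices, lower bounds.*

## I. Introduction

A robust procedure usually pays for its protection against outliers with some loss of accuracy on clean data. This loss is called its premium [4]. Auguin, Morales-Jimenez and McKay [1] showed that for linear discriminant analysis (LDA) the premium can vanish when the dimension $N$ and the sample size $n$ grow together. On Gaussian data, LDA built on a regularized Maronna M-estimator has the same limiting error as standard regularized LDA (RLDA) [2, 3], after a change of regularization parameter.

Two questions follow. Does the same hold for other ways of weighting the samples? And can some weighting do strictly better than RLDA, so that the premium is negative?

The analyses in [1, 5, 6] use monotonicity properties of Maronna's equation to show that the weights concentrate. They do not cover the high-breakdown estimators common in discriminant analysis [7, 8], such as S-estimators and the minimum covariance determinant (MCD), or regularized versions of them [9]. These are defined by non-convex or combinatorial optimization, and their classification efficiency has been studied in fixed dimension [10]. In large dimensions, the effect of weights that are *independent* of the data is understood [11, 12]. For ridge regression with weights that are asymptotically free from the features, Du and Patil [13] showed that weighting changes the effective regularization and adds variance.

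We show that a formula of this type remains true for weights computed from the data. We assume balanced Gaussian classes, bounded weights that are a rotation-invariant function of the re-centered samples, and a mean difference that is not aligned with any sample eigenvector. The rule need not be continuous or efficiently computable. In this setting the premium is never negative. For a non-vanishing mean difference, it has the order of the empirical variance of the weights. We also obtain the exact worst-case premium of rejecting a given fraction of the samples. Finally, in the one-spike model, we show that a negative premium becomes possible, for suitable mean differences, exactly when the spike separates from the sample spectrum.

The main difficulty is that the rule chooses among exponentially many weight vectors. Normalized traces concentrate at speed $n^2$ [14], which allows a union bound. The classification error, however, depends on bilinear forms, which concentrate only at speed $n$. We use the fact that an invariant rule cannot see the signs of the singular vectors of the data. Averaging over these signs barely changes the error, and it improves the concentration enough for the union bound.

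Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry of a vector. For $\mathbf w\in\mathbb R^n$, $\langle w\rangle$ and $\mathrm{Var}(\mathbf w)$ are the mean and variance of its entries, and $\mathbf W=\mathrm{diag}(\mathbf w)$. $\Phi$ is the standard normal distribution function. A *random sign matrix* is diagonal with independent uniform $\pm1$ entries, independent of the data. $K$ denotes constants that do not depend on $n$, and $o_P(1)$ a term that tends to zero in probability.

## II. Reweighted Linear Discriminant Analysis

### A. Model

The training set consists of $n=n_0+n_1$ independent samples. Of these, $n_i$ belong to class $i\in\{0,1\}$ and have law $\mathcal N(\boldsymbol\mu_i,\mathbf C)$ on $\mathbb R^N$. The priors are equal. Let $\hat{\boldsymbol\mu}_i$ be the sample means, and put $\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1$ and $\hat{\boldsymbol\mu}=\hat{\boldsymbol\mu}_0-\hat{\boldsymbol\mu}_1$.

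Subtracting from each sample the sample mean of its class gives $\mathbf Y=[\tilde{\mathbf y}_1,\dots,\tilde{\mathbf y}_n]$, which is independent of $(\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\mu}_1)$. With $m=n-2$, the pooled sample covariance matrix is $\hat{\mathbf R}=\mathbf Y\mathbf Y^{\mathrm T}/m$.

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $n_i/n\to1/2$.

**Assumption 2.** $\|\mathbf C\|=\mathcal O(1)$, $\|\boldsymbol\mu\|=\mathcal O(1)$ and $\liminf\frac1N\mathrm{Tr}\,\mathbf C>0$.

For equal priors, both are implied by the assumptions of [1].

### B. Reweighting rules

For nonnegative weights $\mathbf w$, let

$$\mathbf H(\mathbf w)=\Big(\mathbf I+\frac1m\sum_{q=1}^n w_q\tilde{\mathbf y}_q\tilde{\mathbf y}_q^{\mathrm T}\Big)^{-1},\qquad \mathbf h(\mathbf w)=\mathbf H(\mathbf w)\hat{\boldsymbol\mu}.\tag{1}$$

The classifier projects on $\mathbf h=\mathbf h(\mathbf w)$ and thresholds at the midpoint of the sample means. Its error given the training set is

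$$\epsilon(\mathbf w)=\tfrac12\Phi\big(-G_0/\sqrt D\big)+\tfrac12\Phi\big(G_1/\sqrt D\big),\tag{2}$$

where $G_i=\big(\boldsymbol\mu_i-\frac12(\hat{\boldsymbol\mu}_0+\hat{\boldsymbol\mu}_1)\big)^{\mathrm T}\mathbf h$ and $D=\mathbf h^{\mathrm T}\mathbf C\mathbf h$.

**Definition.** A *rule* is a sequence of measurable maps $\mathbf Y^{\mathrm T}\mathbf Y\mapsto\hat{\mathbf w}\in[0,B]^n$, where $B<\infty$ is arbitrary but does not depend on $n$.

Dependence through $\mathbf Y^{\mathrm T}\mathbf Y$ means that the weights are unchanged by orthogonal transformations of the re-centered samples. The following are examples.

- RLDA, with $\hat{\mathbf w}=\beta\mathbf 1$.
- The classifiers of [1] with a bounded function $u$ and fixed regularization $\rho$. Their weights are values of $(1-\rho)u/\rho$.
- A regularized MCD, which gives weight $\beta$ to the subset of prescribed size that minimizes $\det\mathbf H(\mathbf w)^{-1}$, and weight zero to the other samples.
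- Bounded weights taken from an S-estimator or a Stahel–Donoho estimator applied to $\mathbf Y$.

### C. Deterministic weights

For $\delta\ge0$, put $\mathbf T_\delta=(\mathbf I+\delta\mathbf C)^{-1}$ and

$$d_k(\delta)=\frac1n\mathrm{Tr}\big[(\delta\mathbf C\mathbf T_\delta)^k\big],\qquad \tau(\delta)=\frac1n\mathrm{Tr}\big[\mathbf C^2\mathbf T_\delta^2\big].$$

Given $\mathbf w\in[0,B]^n$, define $g>0$ and $\delta=\delta(\mathbf w)$ by

$$g=\frac1n\mathrm{Tr}[\mathbf C\mathbf T_\delta],\qquad \delta=\langle a\rangle,\qquad a_q=\frac{w_q}{1+gw_q}.\tag{3}$$

There is exactly one solution, because $\frac1n\mathrm{Tr}[\mathbf C(g\mathbf I+g\langle a\rangle\mathbf C)^{-1}]$ decreases strictly from $\infty$ to $0$ as $g$ increases. The *dispersion* of the weights is

$$\chi(\mathbf w)=\langle a^2\rangle/\langle a\rangle^2\ge1,$$

with $\chi(\mathbf 0)=1$. Since $ga_q<1$, $\tau\le g\|\mathbf C\mathbf T_\delta\|$ and $\delta\le B$, we have

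$$d_1(\delta)=\langle ga\rangle<1,\qquad \chi d_2(\delta)=\langle a^2\rangle\tau\le\delta\|\mathbf C\mathbf T_\delta\|\le\frac{B\|\mathbf C\|}{1+B\|\mathbf C\|}.\tag{4}$$

The next result is a consequence of [11]. The derivation is given in Section VI-A.

**Proposition 1.** *Under Assumptions 1 and 2, uniformly over deterministic $\mathbf w\in[0,B]^n$, with $\mathbf H=\mathbf H(\mathbf w)$, $\delta=\delta(\mathbf w)$ and $\chi=\chi(\mathbf w)$,*

$$\big\|\mathbb E\mathbf H-\mathbf T_\delta\big\|\to0,\qquad \Big\|\mathbb E[\mathbf H\mathbf C\mathbf H]-\frac{\mathbf C\mathbf T_\delta^2}{1-\chi d_2(\delta)}\Big\|\to0 .$$

## III. The Premium of an Arbitrary Rule

### A. Asymptotic classification error

Let $\hat{\mathbf v}_k$ be the unit eigenvectors of $\hat{\mathbf R}$ with positive eigenvalues.

**Assumption 3.** $\max_k|\hat{\mathbf v}_k^{\mathrm T}\boldsymbol\mu|\to0$ in probability.

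The following sufficient condition covers the choice $\boldsymbol\mu\propto\mathbf V\mathbf 1$ used in the synthetic experiments of [1].

**Lemma 1.** *If $\|\boldsymbol\mu\|=\mathcal O(1)$ and $\mathbf C$ has an orthonormal eigenbasis $\mathbf V$ with $\|\mathbf V^{\mathrm T}\boldsymbol\mu\|_\infty\to0$, then Assumption 3 holds.*

*Proof.* Work in the basis $\mathbf V$. For a random sign matrix $\mathbf S$, the matrices $\mathbf S\mathbf Y$ and $\mathbf Y$ have the same law. Hence

$$\mathbb E\sum_k(\hat{\mathbf v}_k^{\mathrm T}\boldsymbol\mu)^4=\mathbb E\sum_k(\hat{\mathbf v}_k^{\mathrm T}\mathbf S\boldsymbol\mu)^4\le3\,\mathbb E\sum_k\Big(\sum_j[\boldsymbol\mu]_j^2[\hat{\mathbf v}_k]_j^2\Big)^2\le3\|\boldsymbol\mu\|_\infty^2\|\boldsymbol\mu\|^2.\qquad\square$$

Our main tool, proved in Section VI-B, says that the weights might as well have been computed on an independent training set.

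**Lemma 2 (Decoupling).** *Let Assumptions 1–3 hold. Let $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf A\mathbf x+\boldsymbol\ell^{\mathrm T}\mathbf x$, where $\mathbf A$ and $\boldsymbol\ell$ depend on the data only through the sample means and have norms bounded in probability. For deterministic $\mathbf w$, put $\tilde f(\mathbf w)=\mathbb E[f(\mathbf h(\mathbf w))\mid\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\mu}_1]$. Then every rule satisfies*

$$f(\mathbf h(\hat{\mathbf w}))=\tilde f(\hat{\mathbf w})+o_P(1).$$

To state the error formula, define

$$\Theta(\delta)=\frac{\boldsymbol\mu^{\mathrm T}\mathbf T_\delta\boldsymbol\mu}{2\sqrt{\boldsymbol\mu^{\mathrm T}\mathbf C\mathbf T_\delta^2\boldsymbol\mu+4\tau(\delta)}},\qquad E(\delta,\chi)=\Phi\Big(-\Theta(\delta)\sqrt{1-\chi d_2(\delta)}\Big).$$

**Theorem 1 (Error of every rule).** *Under Assumptions 1–3, every rule satisfies*

$$\epsilon(\hat{\mathbf w})=E\big(\delta(\hat{\mathbf w}),\chi(\hat{\mathbf w})\big)+o_P(1).$$

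*Proof.* Write $\delta=\delta(\hat{\mathbf w})$, $\chi=\chi(\hat{\mathbf w})$ and $\boldsymbol\xi_i=\hat{\boldsymbol\mu}_i-\boldsymbol\mu_i$. Apply Lemma 2 to $G_0$, $G_1$ and $D$, and evaluate $\tilde f$ by Proposition 1. This gives

$$G_i=\tfrac12\big((-1)^i\boldsymbol\mu-\boldsymbol\xi_0-\boldsymbol\xi_1\big)^{\mathrm T}\mathbf T_\delta\hat{\boldsymbol\mu}+o_P(1),\qquad D=\frac{\hat{\boldsymbol\mu}^{\mathrm T}\mathbf C\mathbf T_\delta^2\hat{\boldsymbol\mu}}{1-\chi d_2(\delta)}+o_P(1).$$

Here $\hat{\boldsymbol\mu}=\boldsymbol\mu+\boldsymbol\xi_0-\boldsymbol\xi_1$, and the $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf C/n_i)$ are independent. For fixed $\delta$, the forms above have variance $\mathcal O(1/n)$. They are also Lipschitz in $\delta\in[0,B]$, with a constant bounded in probability. We may therefore replace them by their means, uniformly in $\delta$. Since $n/n_i\to2$,

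$$G_i=\frac{(-1)^i}2\boldsymbol\mu^{\mathrm T}\mathbf T_\delta\boldsymbol\mu+o_P(1),\qquad D=\frac{\boldsymbol\mu^{\mathrm T}\mathbf C\mathbf T_\delta^2\boldsymbol\mu+4\tau(\delta)}{1-\chi d_2(\delta)}+o_P(1).\tag{5}$$

By Assumption 2, $\tau$ is bounded away from zero on $[0,B]$. Substituting (5) in (2) completes the proof. $\square$

For RLDA we have $\chi=1$ and $\beta=\delta/(1-d_1(\delta))$, and we recover the formula of [2, 3]. As $\beta$ ranges over $[0,\infty)$, $\delta$ ranges over $\{\delta:d_1(\delta)<1\}$. The error of optimally regularized RLDA is thus

$$E_0=\inf\{E(\delta,1):\ d_1(\delta)<1\}.$$

**Corollary 1.** *Let Assumptions 1–3 hold. For a given rule, put $\delta=\delta(\hat{\mathbf w})$ and $\hat\beta=\delta/(1-d_1(\delta))$. Then*

$$\epsilon(\hat{\mathbf w})\ge\epsilon(\hat\beta\mathbf 1)-o_P(1)\ge E_0-o_P(1).\tag{6}$$

*If also $\liminf\|\boldsymbol\mu\|>0$, then*

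$$K^{-1}\mathrm{Var}(\hat{\mathbf w})-o_P(1)\le\epsilon(\hat{\mathbf w})-\epsilon(\hat\beta\mathbf 1)\le K\,\mathrm{Var}(\hat{\mathbf w})+o_P(1).$$

*Proof.* From $\delta\le B/(1+gB)$ and $d_1=g\delta$ we get $\hat\beta\le B$. So $\hat\beta\mathbf 1$ is itself a rule, with the same $\delta$ and with $\chi=1$. Since $E$ is non-decreasing in $\chi$, Theorem 1 gives (6).

Next, $(\chi-1)d_2=\tau\,\mathrm{Var}(\mathbf a)$. As $g$ is bounded, $w\mapsto w/(1+gw)$ is uniformly bi-Lipschitz on $[0,B]$, so $\mathrm{Var}(\mathbf a)$ is comparable to $\mathrm{Var}(\hat{\mathbf w})$. The second claim follows because $\tau$, $\Theta$ and $1-\chi d_2$ all lie between positive constants. $\square$

Under these assumptions, the zero premium of [1] is therefore the best that any rule can achieve. The concentration of the weights proved there is also necessary for it.

Under the hypothesis of Lemma 1, estimating the class centers robustly does not help either. The next statement covers, for instance, the means of a selected subset that retains a fixed fraction of each class.

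**Corollary 2.** *Let Assumptions 1 and 2 and the hypothesis of Lemma 1 hold. Let $\hat{\mathbf w}$ be a rule, and let $\boldsymbol\gamma_0,\boldsymbol\gamma_1\in\mathbb R^n$ be functions of $\mathbf Y^{\mathrm T}\mathbf Y$ with $\|\boldsymbol\gamma_i\|\le K/\sqrt n$. In (1), replace $\hat{\boldsymbol\mu}_i$ by $\hat{\boldsymbol\mu}_i+\mathbf Y\boldsymbol\gamma_i$, both in the re-centering and in $\hat{\boldsymbol\mu}$. With any threshold, the resulting classifier has error at least $\epsilon(\hat{\mathbf w})-o_P(1)$.*

*Proof.* Let $\mathbf H'$ be the new inverse matrix and put $\boldsymbol\nu=\mathbf H'\mathbf Y(\boldsymbol\gamma_0-\boldsymbol\gamma_1)$. The new direction is $\mathbf h'=\mathbf H'\hat{\boldsymbol\mu}+\boldsymbol\nu$. The matrix $\mathbf H'-\mathbf H$ has rank at most 4 and norm at most 1.

Work in the basis $\mathbf V$, and let $\mathbf L$ be any of $\mathbf H'-\mathbf H$, $\boldsymbol\nu$ and $\mathbf H\mathbf C\boldsymbol\nu$. Replacing $\mathbf Y$ by $\mathbf S\mathbf Y$ turns $\mathbf L$ into $\mathbf S\mathbf L\mathbf S$ or $\mathbf S\mathbf L$. Hence

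$$\mathbb E\|\boldsymbol\mu^{\mathrm T}\mathbf L\|^2\le\|\boldsymbol\mu\|_\infty^2\,\mathbb E\|\mathbf L\|_F^2\to0.$$

By independence, $\boldsymbol\xi_i^{\mathrm T}\mathbf L=o_P(1)$ as well. Thus $\|\mathbf h'-\mathbf h-\boldsymbol\nu\|$, $\boldsymbol\mu^{\mathrm T}\boldsymbol\nu$ and $\mathbf h^{\mathrm T}\mathbf C\boldsymbol\nu$ are all $o_P(1)$. It follows that

$$\boldsymbol\mu^{\mathrm T}\mathbf h'=G_0-G_1+o_P(1),\qquad \mathbf h'^{\mathrm T}\mathbf C\mathbf h'\ge D-o_P(1).$$

Every threshold gives an error of at least $\Phi\big(-|\boldsymbol\mu^{\mathrm T}\mathbf h'|/(2\sqrt{\mathbf h'^{\mathrm T}\mathbf C\mathbf h'})\big)$. The claim now follows from (5). $\square$

### B. The cost of rejecting samples

For $\alpha\in(0,1)$, define

$$E_\alpha=\inf\Big\{E\Big(\delta,\frac1{1-\alpha}\Big):\ d_1(\delta)<1-\alpha\Big\}.\tag{7}$$

Also put

$$\vartheta=\begin{cases}\dfrac{1-\alpha-c}{(1-\alpha)(1-c)},&c<1-\alpha,\\[2mm]0,&c\ge1-\alpha,\end{cases}\qquad \Pi(c,\alpha)=\sup_{z\ge0}\big[\Phi(-z\sqrt\vartheta)-\Phi(-z)\big].$$

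**Theorem 2 (Premium of rejection).**

*(a) Under Assumptions 1–3, a rule that gives weight zero to at least $\alpha n$ samples has $\epsilon(\hat{\mathbf w})\ge E_\alpha-o_P(1)$. A rule that gives a fixed weight $\beta$ to $\lfloor(1-\alpha)n\rfloor$ samples and zero to the rest has*

$$\epsilon(\hat{\mathbf w})=E\Big(\delta,\frac1{1-\alpha}\Big)+o_P(1),\qquad\text{where }\ \frac{\delta}{1-\alpha-d_1(\delta)}=\beta,$$

*however it selects them. As $\beta$ varies, $\delta$ covers the range in (7).*

*(b) For given $c$, the supremum of $\limsup(E_\alpha-E_0)$ over all models satisfying Assumptions 1–3 equals $\Pi(c,\alpha)$.*

*Proof.* (a) At most $(1-\alpha)n$ of the $a_q$ are nonzero. Hence $d_1=\langle ga\rangle<1-\alpha$, and the Cauchy–Schwarz inequality gives $\chi\ge1/(1-\alpha)$ unless $\delta=0$, in which case $\chi$ is irrelevant. For a subset with common weight $\beta$, up to rounding, $\chi=1/(1-\alpha)$ and $\delta=(1-\alpha)\beta/(1+g\beta)$. Both claims follow from Theorem 1.

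(b) If $c\ge1-\alpha$, then $\Pi=1/2$ and the upper bound is trivial. If $c<1-\alpha$, then $d_2\le d_1\le N/n$, so every $\delta$ is admissible in (7) for large $n$. Moreover,

$$1-\frac{d_2}{1-\alpha}\ge(\vartheta-o(1))(1-d_2)$$

uniformly in $\delta$. This gives the upper bound.

For the lower bound, fix $0<r<\min(c,1-\alpha)$, $\lambda\in(0,1)$ and $\Delta>0$. Take

$$\mathbf C=\mathbf I_{\lfloor rn\rfloor}\oplus\lambda\mathbf I_{\lfloor\sqrt n\rfloor}\oplus\mathbf 0,$$

and spread $\boldsymbol\mu$ evenly over the middle block, with $\|\boldsymbol\mu\|^2=\lambda\Delta^2$. Lemma 1 applies, and every $\delta$ is admissible for large $n$. Uniformly in $y=\delta/(1+\delta)\in[0,1)$,

$$d_2\to ry^2,\qquad \Theta\to\frac{\Delta^2}{2\sqrt{\Delta^2+4r\big(y+(1-y)/\lambda\big)^2}}.$$

The limit of $\Theta$ is at most $\Theta_*=\Delta^2/(2\sqrt{\Delta^2+4r})$ and approaches $\Theta_*$ as $y\to1$. As $\lambda\to0$, it tends to zero uniformly on compact subsets of $[0,1)$. Letting $n\to\infty$ and then $\lambda\to0$, we obtain

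$$E_\alpha-E_0\to\Phi\big(-\Theta_*\sqrt{1-r/(1-\alpha)}\big)-\Phi\big(-\Theta_*\sqrt{1-r}\big).$$

By the choice of $\Delta$, $z=\Theta_*\sqrt{1-r}$ can be any positive number. Now let $r\uparrow\min(c,1-\alpha)$. $\square$

In this setting, the subset found by the regularized MCD is asymptotically no better and no worse than a subset fixed in advance. For $c=1/4$ and $\alpha=1/2$, the worst case raises the optimally regularized error from $13.5\%$ to $18.4\%$. For $c\ge1-\alpha$, there are clean Gaussian models on which RLDA is almost perfect while every rule that rejects a fraction $\alpha$ is almost at chance level.

## IV. A Threshold for Negative Premium

Assumption 3 cannot be removed. In the one-spike model, it holds for all bounded $\boldsymbol\mu$ exactly when the lower bound $E_0$ does.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathbf C=\mathbf I+\theta\mathbf v\mathbf v^{\mathrm T}$ with $\|\mathbf v\|=1$ and $\theta>-1$ fixed.*

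*(a) If $\theta^2\le c$, then Assumption 3 holds for every $\boldsymbol\mu$ of bounded norm. Hence every rule satisfies $\epsilon(\hat{\mathbf w})\ge E_0-o_P(1)$.*

*(b) If $\theta^2>c$, then there are a mean difference $\boldsymbol\mu$ of fixed norm, a rule and a constant $\eta>0$ such that $\epsilon(\hat{\mathbf w})\le E_0-\eta$ with probability tending to one.*

The proof is in Section VI-C. The rule in (b) perturbs the weight of each sample according to its score on the isolated principal component. To first order this acts as a shift of the isolated eigenvalue, while the dispersion of the weights is of second order. That adjusting isolated eigenvalues can improve LDA is known [15]. Theorem 3 shows that sample weights alone can do so, and that they give no gain below the threshold.

## V. Conclusions

For balanced Gaussian classes whose mean difference is not aligned with a sample eigenvector, bounded invariant reweighting affects LDA through only two numbers. One is an effective regularization, which RLDA can reproduce. The other is the dispersion of the weights, which can only increase the error. The equivalence in [1] is thus optimal in this class, and it does not extend to rules that reject a fixed fraction of the samples.

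Our results do not cover unbounded weights, unregularized estimators, or weights that depend on $\hat{\boldsymbol\mu}$. The largest possible gain above the threshold of Theorem 3 remains open.

## VI. Appendix

Let $\mathbf O\in\mathbb R^{n\times m}$ have orthonormal columns that are orthogonal to the two class indicator vectors. We may write $\mathbf Y=\mathbf C^{1/2}\mathbf Z\mathbf O^{\mathrm T}$, where $\mathbf Z\in\mathbb R^{N\times m}$ is standard Gaussian and independent of the sample means. We use the standard bounds on the extreme singular values of $\mathbf Z$ [20]. In particular, $\|\hat{\mathbf R}\|\le K$ in expectation and with probability tending to one.

### A. Proof of Proposition 1

We use the following case of [11, Theorem 1]. Let $\tilde{\mathbf W}$ be a deterministic $m\times m$ diagonal matrix with entries in $[0,B]$, let $t\ge0$, and let $\mathbf x$ be a deterministic unit vector. Then, almost surely,

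$$\mathbf x^{\mathrm T}\Big[\big(\mathbf I+t\mathbf C+\tfrac1m\mathbf C^{1/2}\mathbf Z\tilde{\mathbf W}\mathbf Z^{\mathrm T}\mathbf C^{1/2}\big)^{-1}-\mathbf T_{t+\delta}\Big]\mathbf x\to0,\tag{8}$$

where $g=\frac1m\mathrm{Tr}[\mathbf C\mathbf T_{t+\delta}]$ and $\delta=\frac1m\mathrm{Tr}[\tilde{\mathbf W}(\mathbf I+g\tilde{\mathbf W})^{-1}]$. By rotation invariance of $\mathbf Z$, this also applies to $\tilde{\mathbf W}=\mathbf O^{\mathrm T}\mathbf W\mathbf O$.

For $t\in[0,1]$, let $(g_t,\delta_t)$ solve (3) with $\mathbf T_{t+\delta}$ in place of $\mathbf T_\delta$. The Jacobian determinant of this system is $1-\langle a^2\rangle\tau(t+\delta)$. It is bounded away from zero by the argument for (4), which applies to any bounded spectral measures of $\mathbf C$ and $\mathbf W$. Two consequences follow from the implicit function theorem.

First, the eigenvalues of $\tilde{\mathbf W}$ interlace the weights, so the two systems differ by $\mathcal O(1/n)$. Interpolating linearly between their spectral measures shows that their solutions differ by $\mathcal O(1/n)$.

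Second, $\delta_t$ has bounded first and second derivatives in $t$. Differentiating at $t=0$ gives $g_0'=-\tau(1+\delta_0')$ and $\delta_0'=-\langle a^2\rangle g_0'$, so $1+\delta_0'=(1-\chi d_2)^{-1}$.

Put $\mathbf H_t=(\mathbf H^{-1}+t\mathbf C)^{-1}$. Apply (8) and bounded convergence along worst-case sequences of $\mathbf w$ and $\mathbf x$. For each fixed $t$, this gives

$$\sup_{\mathbf w}\|\mathbb E\mathbf H_t-\mathbf T_{t+\delta_t}\|\to0.$$

The case $t=0$ is the first claim. For the second, note that

$$\Big\|\frac{\mathbf H-\mathbf H_t}t-\mathbf H\mathbf C\mathbf H\Big\|\le Kt,\qquad\Big\|\frac{\mathbf T_{\delta_0}-\mathbf T_{t+\delta_t}}t-\frac{\mathbf C\mathbf T_{\delta_0}^2}{1-\chi d_2}\Big\|\le Kt,$$

and let $n\to\infty$ and then $t\to0$. $\square$

### B. Proof of Lemma 2

Let $\mathcal F$ be generated by $\hat{\mathbf R},\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\mu}_1$. Choose an $\mathcal F$-measurable decomposition $\hat{\mathbf R}=\hat{\mathbf V}\boldsymbol\Lambda\hat{\mathbf V}^{\mathrm T}$ that keeps only the positive eigenvalues, and write

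$$\mathbf Y=\sqrt m\,\hat{\mathbf V}\boldsymbol\Lambda^{1/2}\mathbf U^{\mathrm T}.$$

Given $\mathcal F$, the matrix $\mathbf U$ is distributed as $\mathbf O$ times the leading columns of a Haar orthogonal $m\times m$ matrix. Put

$$\mathbf b=\hat{\mathbf V}^{\mathrm T}\hat{\boldsymbol\mu},\qquad\mathbf M(\mathbf U,\mathbf w)=\big(\mathbf I+\boldsymbol\Lambda^{1/2}\mathbf U^{\mathrm T}\mathbf W\mathbf U\boldsymbol\Lambda^{1/2}\big)^{-1}.$$

Given $\hat{\mathbf R}$, the entries of $\hat{\mathbf V}^{\mathrm T}(\hat{\boldsymbol\mu}-\boldsymbol\mu)$ are centered Gaussian with variance $\mathcal O(1/n)$. Assumption 3 therefore gives $\|\mathbf b\|_\infty=o_P(1)$.

We may restrict attention to an event on which $\|\mathbf A\|$, $\|\boldsymbol\ell\|$, $\|\hat{\boldsymbol\mu}\|$ and $\|\hat{\mathbf R}\|$ are bounded by a constant. Then $f(\mathbf h(\mathbf w))=F(\mathbf M\mathbf b)$, where

$$F(\mathbf x)=f(\hat{\boldsymbol\mu}-\hat{\mathbf V}\mathbf b+\hat{\mathbf V}\mathbf x)$$

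is an $\mathcal F$-measurable quadratic. Its gradient and Hessian are bounded on the ball of radius $\|\mathbf b\|$.

Let $\mathbf S=\mathrm{diag}(s_k)$ be a random sign matrix. We have $\mathbf M(\mathbf U\mathbf S,\mathbf w)=\mathbf S\mathbf M(\mathbf U,\mathbf w)\mathbf S$. Define

$$\bar F(\mathbf U,\mathbf w)=\mathbb E_{\mathbf S}F(\mathbf S\mathbf M\mathbf S\mathbf b),\qquad \bar f(\mathbf w)=\mathbb E[\bar F(\mathbf U,\mathbf w)\mid\mathcal F]=\mathbb E[f(\mathbf h(\mathbf w))\mid\mathcal F].$$

We pass from $f$ to $\bar F$, then to $\bar f$, and then to $\tilde f$.

*1) Averaging over signs:* Fix a symmetric $\mathbf M$ with $\|\mathbf M\|\le1$. Put $\mathbf z=\mathbf M\mathbf S\mathbf b$ and $\mathbf p=\nabla F(\mathbf S\mathbf z)$, and let $\mathbf e_k$ be the coordinate vectors. Flipping $s_k$ changes $\mathbf S\mathbf z$ by

$$(4b_kM_{kk}-2s_kz_k)\mathbf e_k-2s_kb_k\mathbf S\mathbf M\mathbf e_k.$$

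It therefore changes $F(\mathbf S\mathbf z)$ by at most

$$K(|z_k|+|b_k|)\big(|p_k|+|[\mathbf M\mathbf S\mathbf p]_k|+|z_k|+|b_k|\big).$$

The sum over $k$ of the squares of these bounds is at most $K(\|\mathbf z\|_\infty+\|\mathbf b\|_\infty)^2$. Moreover,

$$\mathbb E_{\mathbf S}\|\mathbf z\|_\infty^4\le3\sum_k\Big(\sum_lM_{kl}^2b_l^2\Big)^2\le3\|\mathbf b\|_\infty^2\|\mathbf b\|^2.$$

By the Efron–Stein inequality, the variance of $F(\mathbf S\mathbf M\mathbf S\mathbf b)$ over $\mathbf S$ is at most $K\|\mathbf b\|_\infty$, uniformly in $\mathbf M$.

Replacing $\mathbf U$ by $\mathbf U\mathbf S$ preserves its conditional law. It leaves $\mathbf Y^{\mathrm T}\mathbf Y=m\mathbf U\boldsymbol\Lambda\mathbf U^{\mathrm T}$ unchanged, and hence also $\hat{\mathbf w}$ and $\bar F(\mathbf U,\hat{\mathbf w})$. Consequently,

$$\mathbb E\Big[\big(f(\mathbf h(\hat{\mathbf w}))-\bar F(\mathbf U,\hat{\mathbf w})\big)^2\,\Big|\,\mathcal F\Big]\le K\|\mathbf b\|_\infty.\tag{9}$$

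*2) Uniform concentration of the average:* Put $\mathbf M'=\mathbf M(\mathbf U',\mathbf w)$. The resolvent identity gives $\|\mathbf M-\mathbf M'\|_F\le2B\|\boldsymbol\Lambda\|\|\mathbf U-\mathbf U'\|_F$. Also,

$$\mathbb E_{\mathbf S}\|(\mathbf M-\mathbf M')\mathbf S\mathbf b\|^2\le\|\mathbf b\|_\infty^2\|\mathbf M-\mathbf M'\|_F^2.$$

Thus $\bar F(\cdot,\mathbf w)$ is $K\|\mathbf b\|_\infty$-Lipschitz in the Frobenius norm. It is invariant under sign changes of columns, so we may take the Haar matrix in $SO(m)$. An $L$-Lipschitz function of such a matrix deviates from its mean by more than $\eta$ with probability at most $2\exp(-(m-2)\eta^2/(24L^2))$ [16, Theorem 5.17].

Let $\mathcal G$ be the grid of mesh $\eta$ in $[0,B]^n$. A union bound gives

$$\mathbb P\Big(\max_{\mathbf w\in\mathcal G}|\bar F(\mathbf U,\mathbf w)-\bar f(\mathbf w)|>\eta\,\Big|\,\mathcal F\Big)\le2\Big(1+\frac B\eta\Big)^n\exp\Big(-\frac{n\eta^2}{K\|\mathbf b\|_\infty^2}\Big).$$

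The right side is $o_P(1)$, because $\|\mathbf b\|_\infty=o_P(1)$. Since $\|\mathbf H(\mathbf w)-\mathbf H(\mathbf w')\|\le\|\hat{\mathbf R}\|\|\mathbf w-\mathbf w'\|_\infty$, the functions $\bar F$, $\bar f$ and $\tilde f$ are $K$-Lipschitz in $\mathbf w$ for $\|\cdot\|_\infty$. As $\eta$ is arbitrary,

$$\sup_{\mathbf w\in[0,B]^n}|\bar F(\mathbf U,\mathbf w)-\bar f(\mathbf w)|=o_P(1).\tag{10}$$

*3) Removing the conditioning on $\hat{\mathbf R}$:* Condition on the sample means and fix $\mathbf w$. We have $\|\mathbf W^{1/2}\mathbf Y^{\mathrm T}\mathbf H\|^2=m\|\mathbf H(\mathbf I-\mathbf H)\|\le m$. Differentiating (1) then gives

$$\|d\mathbf H\|\le2\sqrt{B\|\mathbf C\|/m}\,\|d\mathbf Z\|_F.$$

So $f(\mathbf h(\mathbf w))$ is a $K/\sqrt n$-Lipschitz function of $\mathbf Z$. By Gaussian concentration, $f(\mathbf h(\mathbf w))-\tilde f(\mathbf w)$ is sub-Gaussian with variance proxy $K/n$. By Jensen's inequality, so is its conditional expectation $\bar f(\mathbf w)-\tilde f(\mathbf w)$.

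Both $\bar f$ and $\tilde f$ are invariant under permutations of the weights within each class. Up to such permutations, $\mathcal G$ has at most $(n+1)^{2(1+B/\eta)}$ points. A union bound and the Lipschitz property in $\mathbf w$ give

$$\sup_{\mathbf w\in[0,B]^n}|\bar f(\mathbf w)-\tilde f(\mathbf w)|=o_P(1).\tag{11}$$

Combining (9), (10) and (11) proves the lemma. $\square$

### C. Proof of Theorem 3

*Part (a).* The component of $\boldsymbol\mu$ orthogonal to $\mathbf v$ is evenly spread in a suitable eigenbasis of $\mathbf C$, so Lemma 1 applies to it. If $\theta=0$, the same is true of $\boldsymbol\mu$ itself. It remains to treat $\boldsymbol\mu=\mathbf v$ with $\theta\ne0$.

Apply (8) with constant weights and continue analytically. The spectral measure of $\hat{\mathbf R}$ in the direction $\mathbf v$ converges weakly, almost surely, to the measure with Stieltjes transform

$$-\frac1{z\big(1+(1+\theta)\mathfrak m(z)\big)},\qquad\text{where }\ z=\zeta(\mathfrak m(z)),\quad\zeta(\mathfrak m)=-\frac1{\mathfrak m}+\frac c{1+\mathfrak m}.$$

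An atom at $x>0$ would force $\mathfrak m(x+\mathrm i0)=\mathfrak m_0:=-1/(1+\theta)$. Its mass would be

$$\frac{\zeta'(\mathfrak m_0)}{x(1+\theta)}=\frac{(1+\theta)(1-c/\theta^2)}x\le0.$$

So there is no such atom. If $c\le1$, then $\mathfrak m(z)\to\infty$ as $z\uparrow0$, and there is no atom at zero either. If $c>1$, the positive eigenvalues of $\hat{\mathbf R}$ stay away from zero. In both cases, the positive eigenvalues eventually lie in a compact set on which the limit has no atom. Hence $\max_k(\hat{\mathbf v}_k^{\mathrm T}\mathbf v)^2\to0$.

*Part (b).* We proceed in three steps.

*1) Optimal RLDA:* Take $\boldsymbol\mu=\sqrt{p_1}\,\mathbf v+\sqrt{p_2}\,\mathbf v'$, with $p_1,p_2>0$ and a unit vector $\mathbf v'\perp\mathbf v$. Put

$$y=\frac\delta{1+\delta},\quad x=\frac1{1+\theta y},\quad P=p_1x+p_2,\quad Q=p_1(1+\theta)x^2+p_2+4c.$$

The eigenvalues of $\mathbf T_\delta$ are $(1-y)x$ on $\mathbf v$ and $1-y$ on $\mathbf v^\perp$. Uniformly in $y$, we have $d_1\to cy$, $d_2\to cy^2$ and

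$$4\Theta^2(1-d_2)\to J(y)=\frac{P^2(1-cy^2)}Q.$$

Thus $E_0\to\Phi(-\frac12\sqrt{\max J})$, where the maximum is over $[0,\min(1,1/c)]$. Differentiation gives

$$\frac{J'}{2J}=-\theta p_1x^2\Big(\frac1P-\frac{(1+\theta)x}Q\Big)-\frac{cy}{1-cy^2}.\tag{12}$$

At $y=0$ this has the sign of $\theta(\theta p_2-4c)$, which we make positive by the choice of $p_2$. As $p_1\to0$, $J$ tends uniformly to a positive multiple of $1-cy^2$. For small $p_1>0$, the maximum is therefore at an interior point. Fix this $y$. Then (12) vanishes, and the corresponding regularization parameter is

$$\beta=\frac y{(1-y)(1-cy)}\in(0,\infty).$$

*2) The rule:* Let $(\hat\lambda,\hat{\mathbf v})$ be the largest eigenpair of $\hat{\mathbf R}$ if $\theta>0$, and the smallest if $\theta<0$ (in which case $c<1$). For $\theta^2>c$ it is known [17–19] that, in probability,

$$\hat\lambda\to\lambda=(1+\theta)(1+c/\theta),\qquad(\hat{\mathbf v}^{\mathrm T}\mathbf v)^2\to\omega=\frac{1-c/\theta^2}{1+c/\theta}>0.$$

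Also, $\hat{\mathbf v}^{\mathrm T}\mathbf v'=o_P(1)$ by Lemma 1, and $\hat{\mathbf v}^{\mathrm T}\boldsymbol\xi_i=o_P(1)$ by independence. For $|t|<\beta/2$, set

$$\hat w_q=\beta+t\psi(r_q),\qquad r_q=\tilde{\mathbf y}_q^{\mathrm T}\hat{\mathbf v}/\sqrt{\hat\lambda},\qquad\psi(r)=\cos r-e^{-1/2}.$$

The vector $\mathbf r$ is an eigenvector of $\mathbf Y^{\mathrm T}\mathbf Y$ of norm $\sqrt m$, and $\psi$ is even, so this is a rule.

Given $\mathcal F$, the vector $\mathbf r$ is uniform on the sphere of radius $\sqrt m$ in the range of $\mathbf O$. Its empirical law converges to $\mathcal N(0,1)$, together with its second moment. Hence $\langle\psi(r)\rangle\to0$ and $\langle\psi(r)r^2\rangle\to-e^{-1/2}$ in probability.

For an $\mathcal F$-measurable $\mathbf x$ of bounded norm, write $\mathbf Y^{\mathrm T}\mathbf x=\sqrt{\hat\lambda}(\hat{\mathbf v}^{\mathrm T}\mathbf x)\mathbf r+\mathbf r'$. Given $\mathcal F$ and $\mathbf r$, the vector $\mathbf r'$ is uniform on a sphere of radius $\mathcal O(\sqrt n)$ in a subspace of codimension 3. So $\langle\psi(r)rr'\rangle=o_P(1)$ and $\langle\psi(r)r'^2\rangle=\langle\psi(r)\rangle\langle r'^2\rangle+o_P(1)=o_P(1)$. By polarization, for two such vectors $\mathbf x,\mathbf x'$,

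$$\frac1m\sum_q\psi(r_q)(\tilde{\mathbf y}_q^{\mathrm T}\mathbf x)(\tilde{\mathbf y}_q^{\mathrm T}\mathbf x')=-e^{-1/2}\lambda(\hat{\mathbf v}^{\mathrm T}\mathbf x)(\hat{\mathbf v}^{\mathrm T}\mathbf x')+o_P(1).$$

Let a dot denote the derivative in $t$ at $0$. Since $\dot{\mathbf h}=-\frac1m\mathbf H\sum_q\psi(r_q)\tilde{\mathbf y}_q\tilde{\mathbf y}_q^{\mathrm T}\mathbf h$, it follows that

$$\mathbf x^{\mathrm T}\dot{\mathbf h}=\kappa(\hat{\mathbf v}^{\mathrm T}\mathbf x)(\hat{\mathbf v}^{\mathrm T}\hat{\boldsymbol\mu})+o_P(1),\qquad\kappa=\frac{e^{-1/2}\lambda}{(1+\beta\lambda)^2}>0.\tag{13}$$

*3) The first-order gain:* At $t=0$, (5) gives $G_0,-G_1\to(1-y)P/2$ and $D\to(1-y)^2Q/(1-cy^2)$. For these constant weights, (5) does not need Assumption 3, because the Gaussian concentration in Step 3 of Section VI-B replaces Lemma 2. In the same way, $\mathbf v^{\mathrm T}\mathbf h\to\sqrt{p_1}(1-y)x$.

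From (13), we obtain $\dot G_0,-\dot G_1\to\kappa p_1\omega/2$ and

$$\dot D\to2\kappa p_1\omega\Big(\frac1{1+\beta\lambda}+\theta(1-y)x\Big)=2\kappa p_1\omega\,\frac{(1+\theta)(1-y)x}{1+cy/\theta}.$$

The last equality uses $(1-y)(1-cy)+y\lambda=(1+\theta y)(1+cy/\theta)$. The logarithmic derivatives of $G_0/\sqrt D$ and $-G_1/\sqrt D$ therefore both tend to $\kappa p_1\omega\,\Omega/(1-y)$, where

$$\Omega=\frac1P-\frac{(1+\theta)x(1-cy^2)}{(1+cy/\theta)Q}.$$

Suppose that $\Omega=0$. Then the bracket in (12) equals $-cy/(\theta xP(1-cy^2))$, and so

$$\frac{J'}{2J}=\frac{cy}{1-cy^2}\Big(\frac{p_1x}P-1\Big)=-\frac{cy\,p_2}{(1-cy^2)P}\ne0.$$

This contradicts the choice of $y$, so $\Omega\ne0$.

With probability tending to one, the second derivative of (2) in $t$ is bounded on a fixed neighborhood of $0$. Hence

$$\epsilon(\hat{\mathbf w})=E_0-K_0\Omega t+\mathcal O(t^2)+o_P(1)$$

for a constant $K_0>0$. A small fixed $t$ with the sign of $\Omega$ proves the claim. $\square$
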